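# A Short Proof of the Threshold for the Capacity per Unit-Energy of Gaussian Random Many-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian multiple-access channel with blocklength $n$ and $\ell_n$ independently active users, of which $k_n$ are active on average. Codes are symmetric, the error criterion is the joint error probability, and $k_n$ is bounded away from zero. Ravi and Koch proved that the capacity per unit-energy then equals the single-user value if $k_n\log\ell_n=o(n)$, and equals zero if $k_n\log \ell_n=\omega(n)$. We give a short, self-contained proof of this theorem. Achievability follows from random binary codewords, a correlation threshold, and a union bound. The converse combines Fano's inequality with a lower bound on the error probability that counts only errors affecting a single user.

## I. Introduction

In the many-access channel (MnAC) of Chen *et al.* [1], the number of transmitters scales with the blocklength $n$, and only a random subset of them has something to send. Such transmitters are typically short of energy, so it matters how many bits each unit of energy can carry. For a single user in Gaussian noise of variance $N_0/2$, this capacity per unit-energy is $(\log e)/N_0$; see Verdú [2]. For many users with fixed payloads and a per-user error criterion, the question has been studied by Polyanskiy [3] and, with random activity, by Liu *et al.* [4].

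Ravi and Koch treated the joint error probability, first for users that are always active [5] and then for random activity [6]. Suppose there are $\ell_n$ users with a common message size and energy budget, and that the mean number $k_n$ of active users is bounded away from zero. The main theorem of [6] says that the single-user value is attained if $k_n\log\ell_n=o(n)$, and that no positive rate per unit-energy is achievable if $k_n\log\ell_n=\omega(n)$. It reappears in the journal version [7, Th. 7], which also considers the boundary regime $k_n\log\ell_n=\Theta(n)$. We know of no proof outside these two papers.

The achievability proof in [6] divides each codeword into a signature and a message part, both drawn from truncated Gaussian distributions. It bounds one error exponent uniformly over all numbers of missed users and false alarms, and a second one uniformly over all fractions of wrong messages. The converse rests on the fact that the energy must be $\Omega(\log\ell_n)$. To prove this, the message vectors are sorted by weight, each weight class is partitioned into clusters of small Hamming diameter (four cases arise), and Birgé's inequality is applied to each cluster.

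In this paper, we prove the same theorem, with no additional assumption, by replacing both arguments.

- **Achievability.** We choose the energy so that the interference is negligible compared with the noise. Each codeword can then be tested separately, and one Chernoff bound covers both activity detection and message decoding.
- **Converse.** We sum over the ordered pairs of message vectors that differ in one coordinate. Different pairs describe disjoint error events, so no partition is needed. The factor $\ell_n$ comes directly from the prior probabilities.

The tools are classical. Correlation thresholding was analyzed for on-off random access by Fletcher *et al.* [8, Sec. III-C]. Joseph and Barron [9] used it for sparse superposition codes and noted that equal powers come close to capacity at low signal-to-noise ratio. Lemma 1 adapts this decoder to the present model. Lemma 2 is a variant of the Fano argument in [1], [6]. The logarithmic energy requirement is due to Ravi and Koch [5], [6]; see also the earlier two-message bound acknowledged in [7, footnote 2] and the analogous condition for support recovery in [10]. Our proof of it, in Lemma 3, borrows the comparison of Hamming neighbors from Assouad's method and uses the usual second-moment change of measure; see [11, Ch. 2] for both.

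Section II fixes the model and notation. Section III states and proves the theorem. Section IV notes what the same bounds give when the error probability need not vanish.

## II. Problem Formulation and Preliminaries

### A. Model and Definitions

We use the model of [6]. At blocklength $n$ there are $\ell_n$ users, each active with probability $\alpha_n\in(0,1]$, and $k_n\triangleq\alpha_n\ell_n$. The messages $W_1,\dots,W_{\ell_n}$ are independent, with

$$
\Pr\{W_i=0\}=1-\alpha_n,\qquad \Pr\{W_i=m\}=\frac{\alpha_n}{M_n},\quad m=1,\dots,M_n,
$$

where the value $0$ stands for inactivity. The receiver observes

$$
\mathbf Y=\sum_{i=1}^{\ell_n}\mathbf x_i(W_i)+\mathbf Z,
$$

where $\mathbf Z\sim\mathcal N(\mathbf 0,\frac{N_0}{2}I_n)$ is independent of $\mathbf W\triangleq(W_1,\dots,W_{\ell_n})$. We write $|\mathbf w|$ for the number of nonzero entries of $\mathbf w$. The number of active users $K\triangleq|\mathbf W|$ is binomial, with mean $k_n$ and variance at most $k_n$.

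**Definition 1.** Let $E_n>0$. A (symmetric) $(n,M_n,E_n,\epsilon)$ code consists of codewords $\mathbf x_i(m)\in\mathbb R^n$ with $\mathbf x_i(0)=\mathbf 0$ and $\|\mathbf x_i(m)\|^2\le E_n$, and a decoder $g:\mathbb R^n\to\{0,\dots,M_n\}^{\ell_n}$, such that

$$
P_e^{(n)}\triangleq\Pr\{g(\mathbf Y)\ne\mathbf W\}\le\epsilon .
$$

**Definition 2.** A rate per unit-energy $\dot R$ is *$\epsilon$-achievable* if, for each $\delta>0$ and all sufficiently large $n$, some $(n,M_n,E_n,\epsilon)$ code has $(\log M_n)/E_n>\dot R-\delta$. It is *achievable* if this holds for every $\epsilon\in(0,1)$. The supremum of the achievable rates is the *capacity per unit-energy* $\dot C$.

Rate zero is always achievable: take $M_n=1$ and $\mathbf x_i(1)=(2^ia,0,\dots,0)$ with $a$ large. Hence $\dot C\ge0$.

### B. Order Notations

For nonnegative sequences, $a_n=o(b_n)$, $a_n=\omega(b_n)$, and $a_n=\Omega(b_n)$ mean that $a_n/b_n$ tends to zero, tends to infinity, and has a positive limit inferior, respectively. We write $a_n=\Theta(b_n)$ if $a_n=\Omega(b_n)$ and $b_n=\Omega(a_n)$.

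## III. Capacity per Unit-Energy

### A. Main Result

**Theorem 1** (Ravi and Koch [6, Th. 1]). *Let $k_n=\Omega(1)$.*

1. *If $k_n\log\ell_n=o(n)$, then $\dot C=(\log e)/N_0$.*
2. *If $k_n\log\ell_n=\omega(n)$, then $\dot C=0$.*

*Proof:* See Subsection III-B.

The threshold comes from two competing demands on the energy. Avoiding an error for every one of the $\ell_n$ users takes energy of order at least $\log\ell_n$. On the other hand, interference is negligible when $E_n=o(n/k_n)$, and it drives the rate per unit-energy to zero when $E_n=\omega(n/k_n)$.

The proof does not need $\alpha_n$ to converge, which is assumed in [6]. In the boundary regime $k_n\log\ell_n=\Theta(n)$ it gives the upper bound (6) below, but we claim no achievability result there. We do not revisit the results of [6] on orthogonal access and per-user errors.

Apart from the basic rules for entropy, we quote only the maximum-entropy property of the Gaussian distribution [12, Ch. 8]: if $\mathbf Y\in\mathbb R^n$ has a density and $\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|^2\le ns$, then $h(\mathbf Y)\le\frac n2\log(2\pi es)$.

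### B. Proof of Theorem 1

The base of the logarithm only rescales $\dot C$, so we work in nats. The three lemmas below hold at every fixed blocklength, and in them we drop the index $n$. We begin with achievability.

**Lemma 1.** *Let $0<\theta<1$, $\xi>0$, and $\nu\triangleq N_0+2\xi kE/n$. There is a code with $M$ messages and energy $E$ such that*

$$
P_e\le\frac1\xi+\ell M e^{-\theta^2E/\nu}+\ell e^{-(1-\theta)^2E/\nu}. \tag{1}
$$

*Proof:* Draw all entries of the codewords $\mathbf x_i(m)$, $m\ge1$, independently and uniformly from $\{\pm\sqrt{E/n}\}$. Each codeword then has energy exactly $E$. For user $i$, the decoder outputs the smallest $m\ge 1$ with $\langle\mathbf x_i(m),\mathbf Y\rangle>\theta E$, and outputs $0$ if there is none.

By Markov's inequality, $\Pr\{K>\xi k\}\le1/\xi$. Condition on $\mathbf W=\mathbf w$, where $|\mathbf w|\le\xi k$, and for $m\geq 1$ put

$$
V_{i,m}\triangleq\langle\mathbf x_i(m),\mathbf Y\rangle-E\,\mathbf 1\{w_i=m\}.
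$$

Given $\mathbf x_i(m)$, this is a sum of independent terms. One is $\langle\mathbf x_i(m),\mathbf Z\rangle\sim\mathcal N(0,EN_0/2)$. The others come from the entries of the transmitted codewords other than $\mathbf x_i(m)$. There are at most $n|\mathbf w|$ of them, and each is uniform on $\{\pm E/n\}$. Since $\cosh u\le e^{u^2/2}$, for every real $\lambda$,

$$
\mathbb E\,e^{\lambda V_{i,m}}\le\exp\left(\frac{\lambda^2EN_0}{4}+n\xi k\,\frac{\lambda^2E^2}{2n^2}\right)=e^{\lambda^2E\nu/4}.
$$

The Chernoff bound with $\lambda=\pm2t/\nu$ gives $\Pr\{\pm V_{i,m}\ge tE\}\le e^{-t^2E/\nu}$ for $t>0$.

An error requires that $V_{i,m}>\theta E$ for one of the at most $\ell M$ codewords not sent, or that $V_{i,m}\le-(1-\theta)E$ for one of the at most $\ell$ codewords sent. By the union bound, (1) holds on average over the codebook, and hence for some codebook. ∎

Suppose that $k_n\ln\ell_n=o(n)$. Then also $\beta_n\triangleq k_n\ln(2\ell_n)/n\to0$, because $k_n\ln(2\ell_n)$ is at most $2k_n\ln\ell_n$ if $\ell_n\ge2$ and at most $\ln 2$ if $\ell_n=1$. Fix $0<\dot R<1/N_0$ and $0<\epsilon<1$. Choose $\theta\in(0,1)$ with $\theta^2>\dot RN_0$, and set

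$$
\xi=\frac2\epsilon,\qquad E_n=\frac{\ln(2\ell_n)}{\sqrt{\beta_n}},\qquad M_n=\bigl\lceil e^{\dot RE_n}\bigr\rceil .
$$

Then $E_n\to\infty$ and $\ln(2\ell_n)=o(E_n)$. Moreover, $k_nE_n/n=\sqrt{\beta_n}\to0$, so $\nu\to N_0$. Since $M_n\le 2e^{\dot RE_n}$, Lemma 1 yields

$$
P_e^{(n)}\le\frac\epsilon2+e^{-E_n(\theta^2/N_0-\dot R-o(1))}+e^{-E_n((1-\theta)^2/N_0-o(1))},
$$

which is below $\epsilon$ for large $n$. As $(\ln M_n)/E_n\ge\dot R$, we conclude that $\dot C\ge1/N_0$ under the hypothesis of Part 1).

We turn to the converse, which serves both parts. For an arbitrary code, let $F\triangleq\mathbf 1\{g(\mathbf Y)\ne\mathbf W\}$, and let

$$
\eta\triangleq\frac{\mathbb E[KF]}{k}\in[0,1]
$$

be the error probability weighted by the number of active users. By the Cauchy–Schwarz inequality and $\operatorname{Var}K\le k$,

$$
\eta=P_e+\frac{\mathbb E[(K-k)F]}{k}\le P_e+\sqrt{\frac{P_e}{k}}. \tag{2}
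$$

Define $\phi(x)\triangleq\ln(1+x)/x$ for $x>0$, and $\phi(0)\triangleq1$. This function decreases strictly from $1$ to $0$ on $[0,\infty)$.

**Lemma 2.** *Every code satisfies*

$$
(1-\eta)\frac{\ln M}{E}\le\frac{\ln2}{kE}+\frac1{N_0}\,\phi\!\left(\frac{2kE}{nN_0}\right). \tag{3}
$$

*Proof:* Let $A$ be the set of active users. Given $A$, the vector $\mathbf W$ is uniform on $M^K$ values, so $H(\mathbf W|A)=k\ln M$. When $F=0$, the output $\mathbf Y$ determines $\mathbf W$. Therefore, as in Fano's inequality,

$$
H(\mathbf W|A,\mathbf Y)\le H(F)+H(\mathbf W|A,\mathbf Y,F)\le\ln2+\mathbb E[KF]\ln M .
$$

Subtracting, and using that $A$ is a function of $\mathbf W$, we get

$$
(1-\eta)k\ln M-\ln2\le I(\mathbf W;\mathbf Y|A)\le I(\mathbf W;\mathbf Y)=h(\mathbf Y)-h(\mathbf Z).
$$

The users are independent and $\mathbb E\|\mathbf x_i(W_i)\|^2\le\alpha E$, so $\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|^2\le kE+nN_0/2$. Hence $h(\mathbf Y)-h(\mathbf Z)\le\frac n2\ln\bigl(1+\frac{2kE}{nN_0}\bigr)$. Dividing by $kE$ gives (3). ∎

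**Lemma 3.** *Every code with $M\ge2$ satisfies*

$$
P_e\ge(1-\eta)^2\,\ell\,e^{-8E/N_0}. \tag{4}
$$

*Proof:* Let $p(\mathbf w)\triangleq\Pr\{\mathbf W=\mathbf w\}$ and $D_{\mathbf w}\triangleq g^{-1}(\mathbf w)$. Let $P_{\mathbf w}$ be the Gaussian law of the output when $\mathbf w$ is sent, and let $f_{\mathbf w}$ be its density. Write $\mathbf v\sim\mathbf w$ if the two vectors differ in exactly one coordinate.

If $\mathbf v\sim\mathbf w$, the means of $P_{\mathbf v}$ and $P_{\mathbf w}$ are at a distance $d\le2\sqrt E$. Completing the square gives $\int f_{\mathbf w}^2/f_{\mathbf v}=e^{2d^2/N_0}$. By the Cauchy–Schwarz inequality,

$$
P_{\mathbf w}(D_{\mathbf w})^2\le P_{\mathbf v}(D_{\mathbf w})\int \frac{f_{\mathbf w}^2}{f_{\mathbf v}}\le e^{8E/N_0}P_{\mathbf v}(D_{\mathbf w}). \tag{5}
$$

Next, let $i$ be one of the $|\mathbf w|$ coordinates with $w_i\ne0$. The vectors that differ from $\mathbf w$ exactly in coordinate $i$ have total probability

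$$
p(\mathbf w)\,\frac{1-\alpha/M}{\alpha/M}=p(\mathbf w)\,\frac{M-\alpha}{\alpha}\ge\frac{p(\mathbf w)}{\alpha}.
$$

Since $1/\alpha=\ell/k$, it follows that $\sum_{\mathbf v\sim\mathbf w}p(\mathbf v)\ge\ell\,q(\mathbf w)$, where $q(\mathbf w)\triangleq|\mathbf w|\,p(\mathbf w)/k$ is a probability distribution.

Now keep only the errors in which the sent vector $\mathbf v$ and the decoded vector $\mathbf w$ differ in one coordinate. By (5) and then Jensen's inequality,

$$
\begin{aligned}
P_e&\ge\sum_{\mathbf w}\sum_{\mathbf v\sim\mathbf w}p(\mathbf v)P_{\mathbf v}(D_{\mathbf w})\\
&\ge\ell e^{-8E/N_0}\sum_{\mathbf w}q(\mathbf w)P_{\mathbf w}(D_{\mathbf w})^2\\
&\ge\ell e^{-8E/N_0}\Bigl(\sum_{\mathbf w}q(\mathbf w)P_{\mathbf w}(D_{\mathbf w})\Bigr)^2 .
\end{aligned}
$$

The last sum equals $\mathbb E[K(1-F)]/k=1-\eta$. ∎

Let $\dot R>0$ be achievable. Letting $\epsilon$ and $\delta$ in Definition 2 decrease slowly with $n$, we obtain codes with $P_e^{(n)}\to0$ and $\liminf_{n}(\ln M_n)/E_n\ge\dot R$. In particular, $M_n\ge2$ for large $n$. Since $k_n=\Omega(1)$, (2) gives $\eta_n\to0$. Lemma 3 then shows that

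$$
\frac{8E_n}{N_0}-\ln\ell_n\to\infty .
$$

Thus $k_nE_n\to\infty$, and $2k_nE_n/(nN_0)\ge k_n\ln\ell_n/(4n)$ for large $n$. Insert these two facts into (3), use that $\phi$ is decreasing, and take the supremum over $\dot R$. This gives

$$
\dot C\le\frac1{N_0}\,\liminf_{n\to\infty}\,\phi\!\left(\frac{k_n\ln\ell_n}{4n}\right). \tag{6}
$$

The right-hand side never exceeds $1/N_0$, which completes Part 1). It is zero if $k_n\ln\ell_n=\omega(n)$, which proves Part 2). ∎

The right-hand side of (6) is strictly below $1/N_0$ unless $k_n\ln\ell_n=o(n)$. For $k_n=\Omega(1)$, the condition in Part 1) is therefore also necessary for attaining the single-user value.

## IV. Non-Vanishing Probability of Error

When $k_n\to\infty$, the same two converse lemmas extend Part 2) to any fixed error probability. For users that are always active, a strong converse is given in [7, Sec. V].

**Corollary 1.** *If $k_n\to\infty$ and $k_n\log\ell_n=\omega(n)$, then no $\dot R>0$ is $\epsilon$-achievable for any $\epsilon\in(0,1)$.*

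*Proof:* Consider any codes with $M_n\ge2$ and $P_e^{(n)}\le\epsilon$. By (2), $1-\eta_n\ge(1-\epsilon)/2$ for large $n$. Lemma 3 then gives

$$
\frac{8E_n}{N_0}\ge\ln\ell_n+2\ln\frac{1-\epsilon}{2}.
$$

Since $\ell_n\ge k_n\to\infty$, we have $E_n=\Omega(\log\ell_n)$, and so $k_nE_n/n\to\infty$. The right-hand side of (3) therefore vanishes, and $(\ln M_n)/E_n\to0$. ∎
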